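# Dichotomies in Guarded Ontology-Mediated Querying: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hernich, Lutz, Papacchini and Wolter state a dichotomy for five ontology languages: unless PTime = NP, materializability, unravelling tolerance, Datalog$^{\neq}$-rewritability and PTime query evaluation coincide, and query evaluation is coNP-hard when they fail. We give a short, self-contained proof that treats the languages together. It covers their four guarded fragments in full and extends to uGF$^-(2)$. For the fifth language, $\mathcal{ALCHIF}$ of depth two, the equivalence fails: we exhibit a materializable ontology that is coNP-hard and not unravelling tolerant. We prove it for those $\mathcal{ALCHIF}$ ontologies of depth two in which every inverse functional role with a functional subrole is itself functional.

**Keywords:** ontology-mediated querying; guarded fragment; Datalog; dichotomies

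## 1. Introduction

An ontology-mediated query asks for the answers that hold in all models of a database and an ontology. Lutz and Wolter [12] proposed to classify the data complexity of this problem for each ontology separately, with the query ranging over all conjunctive queries. Hernich, Lutz, Papacchini and Wolter [8] took this programme to the guarded fragment. Their main theorem [8, Theorem 7] says that, in five languages of small quantifier depth, the tractable ontologies are the *materializable* ones: those for which every consistent instance has one model that gives exactly the certain answers. It adds that tree-shaped instances suffice to test this, that tractability coincides with unravelling tolerance and with Datalog$^{\neq}$-rewritability, and that all other ontologies are coNP-hard. The equivalences assume PTime ≠ NP.

The aim of this paper is a simpler proof. The table shows what is proved. The full statement is Theorem 4.

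| Language | In [8] | Here |
|---|---|---|
| uGF$(1)$, uGF$_2^-(2)$, uGF$^-(1,=)$, uGC$_2^-(1,=)$ | stated | proved |
| uGF$^-(2)$ | left open | proved |
| tame $\mathcal{ALCHIF}$ of depth 2 | stated | proved |
| all of $\mathcal{ALCHIF}$ of depth 2 | stated | counterexample (Theorem 5) |

We depart from the published statement in two places, both times because of a counterexample. First, $\mathcal{ALCHIF}$ ontologies of depth two must be *tame*, which excludes one pattern of role axioms. All $\mathcal{ALCIF}$, $\mathcal{ALCHF}$ and $\mathcal{ALCHI}$ ontologies are tame. Second, the tree-shaped test instances must include the instance with one element and no facts (Example 1).

The proof is organized around one relation. An instance *derives* a query if some finite tree that entails the query maps into the instance locally injectively. Derivability is computable in Datalog$^{\neq}$ for every conjunctive query, since there are only finitely many first-order types of a given rank. To see that it captures the certain answers, we take an *existentially closed* extension of the instance, among those extensions that derive nothing new about it. Attaching a model to each element of this extension gives the model we need.

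This removes the three longest steps of [8]:

- Existential closure replaces the automorphisms of the unravelling and the four-case construction of a uniform materialization.
- A replacement argument for subtrees replaces the two type-elimination programs and their model constructions.
- Unions of conjunctive queries need no reduction to finitely many rooted acyclic queries, and hence no pumping argument.

No result of [8] is used. We rely on compactness, Dickson's lemma, the NP-hardness of 3-SAT, and an elementary fact about first-order types stated in Section 4.

**Related Work.** The closest proofs are those of [12] and [8]. From them we take the central notions, the disjunction property, and the idea of attaching a materialization of the unravelling to each element. The idea of first adding entailed pieces to the instance is from [8], and existential closure (see [11]) carries it to its limit. The hardness proof adapts the reductions of [14, 12]. The covers are standard guarded unfoldings [1, 6]. Derivability is a form of tree duality [4], and related approximations of certain answers are studied in [7]. For the passage from logical types to Datalog, see [5, 2, 3]. That role inclusions and functionality interact badly was observed for Horn rewritability in [10].

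The journal version [9] of [8] adds dichotomies obtained through constraint satisfaction. Its full text was not available to us. All comparisons, corrections and theorem numbers here refer to the arXiv version of [8].

## 2. Preliminaries

A *structure* is a non-empty set of elements with a set of atoms over a finite relational signature. We write $A\subseteq B$ for inclusion of both elements and atoms, and $A|_X$ for the substructure induced by $X$. An *instance* is a finite structure. Elements need not occur in an atom. In the setting of [8], such an element is simulated by a fact with a fresh unary symbol, so the difference matters only when the signature is restricted.

A *model* of an ontology $\mathcal O$ and a structure $D$ is a structure $M\supseteq D$ that satisfies $\mathcal O$. In particular, distinct elements of $D$ stay distinct. If a model exists, $D$ is *consistent*. For a conjunctive query (CQ) or a union of CQs (UCQ) $q$, we write $\mathcal O,D\models q(\bar a)$, and call $\bar a$ a *certain answer*, if $q(\bar a)$ holds in all models. The false Boolean query is $\bot$.

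Datalog$^{\neq}$ allows inequalities in rule bodies, and its programs run in polynomial time. Rule variables range over all elements of the instance. A *rewriting* of $q$ is a program that returns the certain answers on every instance.

### 2.1 Ontology Languages

*Open formulas* are built from relational atoms by Boolean connectives and guarded quantifiers $\exists\bar y\,(\alpha(\bar x,\bar y)\wedge\varphi(\bar x,\bar y))$. Here $\bar x$ is non-empty and the relational atom $\alpha$ contains all of $\bar x,\bar y$. *Depth* is the nesting depth of quantifiers. An ontology is a finite set of sentences $\forall x\,\varphi(x)$ with $\varphi$ open, in one of the following languages.

- **(L1)** uGF$^-(2)$: each $\varphi$ has depth at most two.
- **(L2)** uGF$^-(1,=)$: each $\varphi$ has depth at most one and may contain equalities.
- **(L3)** uGC$^-_2(1,=)$: as (L2), but with two variables, arities at most two, and guarded counting quantifiers $\exists^{\ge n}$.
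- **(L4)** Tame $\mathcal{ALCHIF}$ ontologies of depth at most two, defined below.

The two-variable part of (L1) is uGF$_2^-(2)$. The language uGF$(1)$ has sentences $\forall\bar x\,(\alpha(\bar x)\to\varphi(\bar x))$ with $\varphi$ of depth at most one. Splitting off the first variable places it in (L1) too.

In $\mathcal{ALCHIF}$, a *role* is a binary symbol $R$ or its inverse $R^-$. *Concepts* are built from unary symbols by Boolean connectives and $\exists R$. The axioms are concept inclusions, role inclusions $S\sqsubseteq R$, and assertions $\mathsf{func}(R)$. We read them as sentences $\forall x\,\varphi(x)$ by the standard translation, using $\neg\exists y\,(S(x,y)\wedge\neg R(x,y))$ and $\neg\exists^{\geq2}y\,R(x,y)$ for the last two kinds. Let $\sqsubseteq^*$ be the reflexive transitive closure of the role inclusions and their inverses. Call $S$ *functional* if $S\sqsubseteq^*R$ for some $R$ with $\mathsf{func}(R)\in\mathcal O$.

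**Definition 1.** An $\mathcal{ALCHIF}$ ontology is *tame* if, whenever $S\sqsubseteq^*R$ with $S$ and $R^-$ functional, $R$ is functional too.

Until the end of Section 5, $\mathcal O$ is an ontology in one of (L1)–(L4). Its models are closed under disjoint unions. We call (L1) and (L2) the *plain case*, and (L3) and (L4) the *counting case*. Unless stated otherwise, structures and queries are over a fixed finite signature $\sigma\supseteq\mathrm{sig}(\mathcal O)$, which is at most binary in the counting case.

In the two languages of depth two, elements of models can be duplicated. Define a structure $M\times\mathbb N$ on the pairs $(a,n)$, where $n$ is called the *level*. For (L1), an atom holds iff its projection holds in $M$. For (L4), the same goes for unary atoms, and a role $R$ holds from $(a,m)$ to $(b,n)$ iff $M\models R(a,b)$ and

- $m=n$, if both $R$ and $R^-$ are functional;
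- $n=\lfloor m/2\rfloor$, if only $R$ is functional;
- $m=\lfloor n/2\rfloor$, if only $R^-$ is functional.

If neither is functional, the levels are unrestricted. Level $0$ is always a copy of $M$.

**Lemma 1.** *For (L1) and (L4), if $M\models\mathcal O$ then $M\times\mathbb N\models\mathcal O$.*

*Proof.* For (L1), the projection preserves and reflects all formulas without equality. For (L4), it is a bisimulation for all roles, so the concept inclusions hold. Functionality is clear. Let $S\sqsubseteq R$. If neither $R$ nor $R^-$ is functional, there is nothing to check. Otherwise $S$ and $R$ fall under the same clause: functionality passes from $R,R^-$ to $S,S^-$ by definition, and back by tameness. ∎

This is the only use of tameness.

### 2.2 Guarded Trees and Covers

A non-empty set is *guarded* if it is a singleton or its elements occur together in an atom. A tuple is guarded if its set of entries is. In the counting case, the *star* of an element consists of the element and its neighbours.

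A *tree* is a structure with a tree decomposition in which adjacent bags overlap and each bag is a singleton or the set of elements of an atom. These are the cg-tree decomposable structures of [8]. In the counting case, they are the structures whose underlying graph is a tree. A *tree query* is a CQ whose body is a finite tree and whose answer variables form a guarded set. It is a *rooted acyclic query* (rAQ) if they form a bag.

To *hook* a structure to $A$ at a guarded set $G$ is to add it so that it meets $A$ exactly in $G$, all its other elements being fresh. A *forest over $A$* results from hooking, at each maximal guarded set $G$, a tree $F_G$ that has $G$ as a bag. In the counting case, this adds atoms on guarded sets and attaches a tree to each element.

An *immersion* is a homomorphism that is injective on every guarded set (plain case) or on every star (counting case). Immersions are closed under composition. A *cover* is an immersion $\pi:U\to C$ such that

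- **(i)** $\pi$ is an isomorphism from $U|_X$ onto $C|_{\pi(X)}$ for every guarded $X$;
- **(ii)** if $X$ is guarded in $U$ and $H\supseteq\pi(X)$ is guarded in $C$, then $H=\pi(G)$ for some guarded $G\supseteq X$.

In the counting case, a cover maps stars bijectively onto stars. A *lift* of a guarded tuple or set is a guarded tuple or set that $\pi$ maps to it.

**Lemma 2.** *Let $\pi:U\to C$ be a cover.*

1. *If $C\models\mathcal O$, then $U\models\mathcal O$.*
2. *Let $h:T\to C$ be an immersion of a finite tree, $\bar b$ a guarded tuple of $T$, and $\bar u$ a lift of $h(\bar b)$. Then some immersion $T\to U$ maps $\bar b$ to $\bar u$.*

*Proof.* (1) By induction, an open formula holds at a guarded tuple $\bar u$ iff it holds at $\pi(\bar u)$. Use (i) for atoms and equalities, (ii) for quantifiers, and the bijection between stars for counting quantifiers.

(2) Proceed bag by bag, starting from one that contains $\bar b$. The part of the current bag that is already mapped has a guarded image $X$. By (ii), $X$ extends to a lift $G$ of the $h$-image of the bag. Map the bag by $(\pi|_G)^{-1}\circ h$. The result is a homomorphism by (i), and an immersion because its composition with $\pi$ is $h$. ∎

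**Lemma 3.** *Every immersion $h:A\to M$ extends to a cover $F\to M$, where $F$ is a forest over $A$. In particular, if $M\models\mathcal O$, then $F$ is a model of $\mathcal O$ and $A$.*

*Proof.* Add to $A$ all atoms $R(\bar a)$ with $\bar a$ guarded and $M\models R(h(\bar a))$. Then repeat the following round $\omega$ times. For every guarded $X$ and every maximal guarded $H\supseteq h(X)$ that is not yet the image of a guarded superset of $X$, hook a copy of $M|_H$ at $X$ and extend $h$ to it.

Each round preserves (i), and the limit satisfies (ii). In the counting case, a round gives each element one copy of each missing neighbour, so $h$ remains an immersion. Regard each copy as a bag, whose parent is an earlier copy or a maximal guarded set of $A$ containing $X$. The bags descending from $G$ form $F_G$. The last claim is Lemma 2(1). ∎

## 3. Materializability

**Definition 2.** A *materialization* of $D$ is a model of $\mathcal O$ and $D$ in which every UCQ that holds at a tuple from $D$ is certain. The ontology is *materializable* for a class of instances if every consistent member has one. If no class is named, we mean all instances, over all signatures.

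**Example 1.** Let $\mathcal O=\{\forall x\,(A(x)\vee B(x))\}$. Every non-empty set of facts over $\{A,B\}$ is its own materialization, but $\{P(a)\}$ has none. So a test that uses only the symbols of $\mathcal O$ must include the one-element instance without atoms.

We work with a weak consequence of materializability.

**Definition 3.** $\mathcal O$ is *convex* (over $\sigma$) if, for all finite trees $T$, tree queries $q_i$ and guarded tuples $\bar b_i$,
$$\mathcal O,T\models q_1(\bar b_1)\vee\dots\vee q_n(\bar b_n)\qquad(n\geq1)$$
implies $\mathcal O,T\models q_i(\bar b_i)$ for some $i$.

If $\mathcal O$ is materializable for the finite trees over $\sigma$, it is clearly convex over $\sigma$.

**Theorem 1.** *If $\mathcal O$ is not convex, then evaluating some rAQ is coNP-hard. This holds even over a fixed signature (at most binary in the counting case) and for answer tuples whose entries form a maximal guarded set.*

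*Proof.* Take a violation with $n$ minimal, so $n\ge2$. By minimality, for each $i$ there is a model $M_i$ of $\mathcal O$ and $T$ in which the $i$-th disjunct is the only true one. Choose a finite $T_i$ with $T\subseteq T_i\subseteq M_i$ and $T_i\models q_i(\bar b_i)$.

Given a 3-CNF $\psi$, we build an instance $D_\psi$, using fresh symbols $P_i$, $E$ and $L_{k,i}$. Start with the disjoint union of $T_1,\dots,T_n$ and of one copy $T_v$ of $T$ for each variable $v$. Add $P_i(\bar b_i)$, for all $i$, within each of these parts. Add $E(r_0,r)$ for two new elements.

Read the index $1$ as true and the other indices as false. Consider a clause with variables $v_1,v_2,v_3$ and a triple $(i_1,i_2,i_3)$ of indices that makes its three literals false. For each such clause and triple, add a new element $c$ and the atom $E(r,c)$. For all $k\le3$ and $i\le n$, add an $L_{k,i}$-edge from $c$ to the first entry of $\bar b_i$, taken in $T_{v_k}$ if $i=i_k$ and in $T_i$ otherwise.

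Let $Q(x_0,x)$ be the rAQ
$$E(x_0,x)\wedge E(x,y)\wedge\bigwedge_{k,i}\big(L_{k,i}(y,z^{k,i}_1)\wedge P_i(\bar z^{k,i})\wedge q_i(\bar z^{k,i})\big).$$
We show that $\mathcal O,D_\psi\models Q(r_0,r)$ iff $\psi$ is unsatisfiable.

In any model, each $T_v$ satisfies some disjunct, which assigns an index to $v$. If $\psi$ is unsatisfiable, these indices falsify a clause, and the corresponding element $c$ gives a match of $Q$.

Given a satisfying assignment, extend each $T_v$ to a copy of $M_1$ or $M_2$, according as $v$ is true or false. Extend $T_i$ to $M_i$, and place each remaining element in its own copy of $M_1$. Keep these models disjoint, and interpret the fresh symbols as in $D_\psi$. The result is a model of $\mathcal O$ and $D_\psi$. A match of $Q$ with $y\mapsto c$ would make the $i_k$-th disjunct true at $T_{v_k}$ for $k=1,2,3$. The assignment would then falsify a clause. ∎

## 4. Unravelling Tolerance

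We recall the unravelling $U_C$ of a structure $C$ from [8]. Its *nodes* are the sequences $G_0\cdots G_n$ of maximal guarded sets in which consecutive sets are distinct and overlap, and

- $G_{i-1}\ne G_{i+1}$ in the plain case;
- $G_{i-1}\cap G_i\ne G_i\cap G_{i+1}$ in the counting case.

Such a node carries a copy of $C|_{G_n}$. It shares the elements for $G_{n-1}\cap G_n$ with the copy at its parent $G_0\cdots G_{n-1}$ and is otherwise fresh. The structure $U_C$ is the union of all copies, and $\pi:U_C\to C$ is the projection.

**Lemma 4.** *$U_C$ is a disjoint union of trees, and $\pi$ is a surjective cover.*

*Proof.* The copies serve as bags, which gives the first claim and (i). In the plain case, a node ending in $G$ is adjacent to a node ending in $G'$, for every other maximal guarded $G'$ that meets $G$. This gives (ii). In the counting case, an element $u$ occurs only at the node that creates it and at children of that node, once for each maximal guarded set containing $\pi(u)$. So $\pi$ is bijective on stars. ∎

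**Definition 4.** $\mathcal O$ is *unravelling tolerant* if
$$\mathcal O,D\models q(\bar a)\iff\mathcal O,U_D\models q(\bar u)$$
whenever $D$ is an instance, $q$ is an rAQ, the entries of $\bar a$ form a maximal guarded set $G$, and $\bar u$ is the copy of $\bar a$ at the node $G$. Here $\sigma$ may vary.

We now define the relation on which the proof rests.

**Definition 5.** Let $p$ be a CQ or $\bot$. A structure $C$ *derives* $p(\bar a)$, written $C\vdash p(\bar a)$, if there are a finite tree $T$, a guarded or empty tuple $\bar b$ in $T$, and an immersion $h:T\to C$ such that $\mathcal O,T\models p(\bar b)$ and $h(\bar b)=\bar a$.

**Lemma 5.** *Let $\pi:U\to C$ be a surjective cover and $g:U\to M$ an immersion into a model of $\mathcal O$. Then $C\nvdash\bot$, and $C\vdash p(\pi(\bar u))$ implies $M\models p(g(\bar u))$ for every guarded or empty $\bar u$.*

*Proof.* Let $T,\bar b$ witness a derivation of $p(\pi(\bar u))$. By Lemma 2(2), some immersion $T\to U$ maps $\bar b$ to $\bar u$. (If $\bar b$ is empty, start from a lift of any element.) Compose it with $g$, and extend the result by Lemma 3 to a homomorphism $F\to M$, where $F$ is a model of $\mathcal O$ and $T$. Then $F\models p(\bar b)$. So $p\neq\bot$ and $M\models p(g(\bar u))$. ∎

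Taking the identity for $\pi$ shows that derivable answers are certain.

Call a model $B$ of $\mathcal O$ *exact for $C$* if it is a forest over $U_C$ and, for all tree queries $q$ and all guarded tuples $\bar u$ of $U_C$,
$$B\models q(\bar u)\iff C\vdash q(\pi(\bar u)).$$

**Lemma 6.** *Suppose that $C\nvdash\bot$.*

1. *For tree queries $q$ and guarded $\bar u$, we have $\mathcal O,U_C\models q(\bar u)$ iff $C\vdash q(\pi(\bar u))$.*
2. *If $\mathcal O$ is convex, then some model is exact for $C$.*

*Proof.* By Lemma 5, derivable queries hold in every model of $\mathcal O$ and $U_C$. Let $\Gamma$ be a set of statements $q(\bar u)$ with $C\nvdash q(\pi(\bar u))$: a single one for (1), and all of them for (2). It suffices to find a model of $\mathcal O$ and $U_C$ that refutes every member of $\Gamma$, since Lemma 3 turns it into a forest with the same property.

Apply compactness, with the elements of $U_C$ as distinct constants. We may thus take $\Gamma$ finite and replace $U_C$ by finitely many disjoint finite subtrees in which the tuples of $\Gamma$ are guarded. Each subtree is immersed in $C$ by $\pi$, so it is consistent and entails no member of $\Gamma$. It therefore has a model refuting all members of $\Gamma$ that concern it. This uses convexity only if there are several. Take the disjoint union of these models, and recall that tree queries are connected. ∎

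The next theorem needs no convexity, and $p$ need not be a tree query.

**Theorem 2.** *Let $p$ be a CQ or $\bot$. Some Datalog$^{\neq}$ program computes $P_p=\{\bar a\mid D\vdash p(\bar a)\}$ on every structure $D$. For (L1), it still returns only certain answers when its inequalities are deleted.*

*Proof.* Let $r$ bound the first-order quantifier rank of $p$ and $\mathcal O$. The *type* of $(A,\bar b)$ is the set of formulas of rank at most $r$ that $\bar b$ satisfies in $A$. There are finitely many types for each length of $\bar b$. We use the following composition fact (see [13]).

> Let $S$ and $S'$ both meet $A$ exactly in the entries of $\bar c$, and let $(S,\bar c)$ and $(S',\bar c)$ have the same type. Then $(A\cup S,\bar b)$ and $(A\cup S',\bar b)$ have the same type, for all $\bar b$ in $A$.

Indeed, in the Ehrenfeucht–Fraïssé game, Duplicator copies the moves in $A$ and follows her given strategy elsewhere.

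*Profiles.* An *enlargement* of $T$ results from hooking arbitrary structures at its guarded sets. The *profile* $[T,\bar b]$ is the set of types of $\bar b$ in the enlargements of $T$. By Lemma 3, the profile determines whether $\mathcal O,T\models p(\bar b)$.

Suppose that $A$ and $S$ meet in $\bar c$. The enlargements of $A\cup S$ are exactly the unions of an enlargement of $A$ and one of $S$ that again meet in $\bar c$. By the composition fact,
$$[S,\bar c]=[S',\bar c]\quad\text{implies}\quad[A\cup S,\bar b]=[A\cup S',\bar b].\tag{1}$$

*Decomposition.* A *branch* $(S,\bar c)$ is a finite tree with a guarded tuple without repetitions. In the counting case we require that $\bar c=(c_1,c_2)$ and that $c_2$ is the only neighbour of $c_1$. Branches have only finitely many profiles.

Let $T$ be a finite tree and $\bar b$ a guarded or empty tuple. Write $T=K\cup S_1\cup\dots\cup S_m$, where $K$ contains $\bar b$, each $(S_i,\bar c_i)$ is a branch meeting $K$ in $\bar c_i$, and the $S_i$ are disjoint outside $K$:

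- In the plain case, take a tree decomposition in which no bag contains another. Let $K$ be induced by a bag containing $\bar b$, and let the $S_i$ be induced by the subtrees adjacent to that bag.
- In the counting case, let $v$ be the last entry of $\bar b$, or any element if $\bar b$ is empty. Let $K$ be induced by the star of $v$. For each neighbour $v_i$ that is not a leaf, let $S_i$ be induced by $v$ and the component of $v_i$ in $T-v$, and put $\bar c_i=(v,v_i)$.

If $(T,\bar b)$ is itself a branch, every $S_i$ has fewer elements than $T$.

*Rules.* Introduce a predicate $P_\Theta$ for each profile $\Theta$ of a branch. For each $(T,\bar b)$, read the elements of $K$ as variables and form the body
$$K\ \wedge\bigwedge_{x,y\text{ distinct in }K}x\ne y\ \wedge\ \bigwedge_iP_{[S_i,\bar c_i]}(\bar c_i).$$
Include a rule with this body and head $P_{[T,\bar b]}(\bar b)$ if $(T,\bar b)$ is a branch. Include one with head $P_p(\bar b)$ if $\mathcal O,T\models p(\bar b)$.

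We claim that the rules produce $P_\Theta(\bar a)$ iff some branch of profile $\Theta$ has an immersion into $D$ that sends its tuple to $\bar a$. The "if" direction is an induction on the size of the branch.

For "only if", use induction on the computation, and consider an application of the rule obtained from $(T,\bar b)$. Replace each $S_i$ by a fresh copy of the branch that the induction hypothesis supplies. The result is a branch, and it has profile $[T,\bar b]$ by (1). Each of its guarded sets, or each of its stars in the counting case, lies in $K$ or in one of the new branches. So the maps to $D$ combine into an immersion. This proves the claim, and the same two arguments show that $P_p$ is computed correctly.

*Finiteness.* In the plain case $K$ has bounded size, so there are finitely many rules up to renaming. In the counting case, classify the neighbours of $v$ that are absent from the head by the relational body atoms in which they occur. There are finitely many classes, and finitely many possibilities for the rest of the rule. Among rules with the same rest, only those whose vector of class sizes is minimal are needed. By Dickson's lemma, every subset of $\mathbb N^k$ has finitely many minimal elements.

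*Inequalities.* Without inequalities, the "only if" argument still yields a tree with $\mathcal O,T\models p(\bar b)$ and a homomorphism $h:T\to D$ with $h(\bar b)=\bar a$. Let $\mathcal O$ be in (L1) and let $M$ be a model of $\mathcal O$ and $D$. Putting the elements of $T$ on distinct levels turns $h$ into an injective homomorphism to $M\times\mathbb N$. By Lemma 1, $p$ holds there at the image of $\bar b$. Projecting gives $M\models p(\bar a)$. ∎

## 5. Dichotomies

We show that derivability is complete for convex ontologies. Convexity is assumed up to and including Theorem 3.

For $C\nvdash\bot$, let $C^+$ be $C$ together with all derivable atoms. It has the same guarded sets as $C$.

**Lemma 7.** *$C^+\nvdash\bot$, and $C^+$ derives the same tree queries as $C$.*

*Proof.* Let $B$ be exact for $C$. Add to $U_C$ all atoms that $B$ has on guarded tuples of $U_C$. By exactness, these are the lifts of the atoms of $C^+$. So we obtain a surjective cover of $C^+$ that is contained in $B$. Apply Lemma 5 and exactness. ∎

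For a sentence $\forall x\,\varphi(x)$ of $\mathcal O$, call a subformula of $\varphi$ *inner* if it lies in the scope of a quantifier of $\varphi$. Inner formulas are quantifier-free for (L2) and (L3). For (L1) and (L4), they have depth at most one and do not count.

**Lemma 8.** *Let $D\nvdash\bot$. There is a structure $C\supseteq D$ with $C\nvdash\bot$ that derives no new tree queries at guarded tuples of $D$, such that every $B$ exact for $C$ satisfies*
$$B\models\varphi(\bar u)\iff C\models\varphi(\pi(\bar u))\tag{2}$$
*for all atomic or inner $\varphi$ and all guarded tuples $\bar u$ of $U_C$.*

*Proof.* Call $C\supseteq D$ *good* if $C\nvdash\bot$, $C=C^+$, and $C$ derives no new tree queries at guarded tuples of $D$. By Lemma 7, $D^+$ is good. For good $C$, exactness and (i) give (2) for quantifier-free formulas. This settles (L2) and (L3).

Let $\mathcal O$ be in (L1) or (L4). Derivations are finite, so the union of a chain of good structures is good. Hence some good $C$ is *existentially closed*: if an existential formula with parameters in $C$ holds in a good structure having $C$ as an induced substructure, then it holds in $C$. To obtain $C$, go through all such formulas and pass to an extension satisfying the current one whenever possible. Take unions at limits, and repeat the whole process $\omega$ times.

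It remains to prove (2) for an inner formula $\exists\bar y\,\chi(\bar x,\bar y)$, where $\chi$ is quantifier-free and includes the guard. Put $\bar a=\pi(\bar u)$. A witness in $C$ lifts to a witness in $B$. Conversely, let $B\models\chi(\bar u,\bar z)$. If $\bar u\bar z$ is guarded in $U_C$, its projection is a witness in $C$. So assume that it is not. We construct a good extension of $C$ that contains a witness.

*Adding the witness.* Let $W$ be the substructure of $B$ induced by $\bar u\bar z$. For (L4), these are two elements $u,z$, and we delete from $W$ all loops $R(z,z)$, which $\chi$ does not mention. Obtain $C'$ by hooking a copy of $W$ to $C$ at $\bar a$. Obtain $U'$ by hooking a copy of $W$ to $U_C$ at every lift of $\bar a$. Then $\pi$ extends to a surjective cover $U'\to C'$. Condition (ii) holds for the new copy because every lift of a part of $\bar a$ extends to a lift of $\bar a$.

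Read as a tree query, $W$ holds in $B$ at $\bar u$, and so by exactness at every lift of $\bar a$. Hence the inclusion $U_C\subseteq B$ extends to a homomorphism $g:U'\to B$ that sends the copy hooked at $\bar u$ back to $W$.

*Making $g$ an immersion.* We choose levels that turn $g$ into an immersion $U'\to B\times\mathbb N$. Put $U_C$ on level $0$. For (L1), put the new elements of each copy on distinct positive levels. For (L4), each lift $v$ of $a$ has one new neighbour $z_v$, and there are two cases.

- No role from $u$ to $z$ is functional. Put all $z_v$ on level $1$. Non-functional roles may lead from level $0$ to level $1$, so all atoms are preserved.
- Some functional role $R$ leads from $u$ to $z$. Put all $z_v$ on level $0$. We must check that $g(z_v)$ is not in the star of $v$ in $U_C$. If it were, $a$ would have an $R$-successor in $C$, by (2) for atoms. Then $u$ would have one in $U_C$. By functionality this would be $z$, contrary to our assumption.

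*The extension is good.* Apply Lemmas 1 and 5 and project to $B$. We find that $C'\nvdash\bot$ and that, for guarded $\bar v$ in $U'$,
$$C'\vdash q(\pi(\bar v))\quad\text{implies}\quad B\models q(g(\bar v)).$$
For $\bar v$ in $U_C$, this and exactness show that $C'$ derives no new tree queries at guarded tuples of $C$. By Lemma 7, $(C')^+$ is therefore good, and it has $C$ as an induced substructure.

For $\bar v$ in the copy hooked at $\bar u$, it shows that every atom of $(C')^+$ on the new copy of $W$ also holds in $B$ on $\bar u\bar z$. So $(C')^+\models\exists\bar y\,\chi(\bar a,\bar y)$. By existential closure, the same holds in $C$. ∎

**Theorem 3.** *Let $\mathcal O$ be convex and $D\nvdash\bot$. Then $\mathcal O$ and $D$ have a model $N$ such that $N\models q(\bar a)$ implies $D\vdash q(\bar a)$, for all tree queries $q$ and guarded tuples $\bar a$ of $D$.*

*Proof.* Take $C$ from Lemma 8, and let $B$ be exact for $C$. For each element $a$ of $C$, choose a lift $a'$. Let $B_a$ be a fresh copy of $B$ in the plain case, and of the tree attached to $a'$ in the counting case. Identify the copy of $a'$ with $a$, and put
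$$N=C\cup\bigcup_aB_a.$$

A guarded tuple of $N$ lies in some $B_a$ or is guarded in $C$, and both happen only if all its entries equal $a$. Its *originals* are the tuple of $B$ that it copies, in the first case, and its lifts to $U_C$, in the second. Subtuples of originals are originals. All originals of a tuple satisfy the same tree queries in $B$, by exactness, and the same atomic and inner formulas, by (2). Moreover:

> (∗) Let $\bar v$ be guarded in $B_a$ and copy $\bar v'$. Every guarded extension of $\bar v$ in $N$ has an original that extends $\bar v'$, and every guarded extension of $\bar v'$ in $B$ arises in this way. In the counting case, this matches stars bijectively.

This is immediate unless all entries of $\bar v$ equal $a$. In that situation, extensions within $C$ lift at $a'$ by (ii). In the plain case, $B_a$ already supplies all extensions of $a'$. In the counting case, the neighbours of $a'$ left out of $B_a$ are its neighbours in $U_C$, and $\pi$ maps them bijectively to the neighbours of $a$ in $C$.

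*Atomic and inner formulas have the same truth value at a guarded tuple $\bar v$ of $N$ as at its originals in $B$.* We use induction on the formula. Atoms are covered by the construction and (2), and Boolean connectives are clear. Consider a quantified formula. If $\bar v$ lies in some $B_a$, use (∗) and the induction hypothesis. Otherwise all guarded extensions of $\bar v$ lie in $C$. On them, the scope of the quantifier has the same value in $N$ as in $C$, by the induction hypothesis and (2). So the formula has the same value at $\bar v$ in $N$ and in $C$, and (2) applies.

*$N$ is a model of $\mathcal O$.* Let $\forall x\,\varphi(x)\in\mathcal O$. Every element of $N$ lies in some $B_a$, and the scopes of the outermost quantifiers of $\varphi$ are inner. By (∗) and the previous paragraph, $\varphi$ holds at that element because it holds at the element of $B$ that it copies.

*A tree query that holds at $\bar v$ in $N$ holds at the originals of $\bar v$ in $B$.* We use induction on the number of bags. Take a match, and root the query at a bag containing the answer variables. Choose an original of the image of this bag. It satisfies the atoms of the bag. By the induction hypothesis, its subtuples satisfy the tree queries given by the subtrees below the root. So the query holds at one original of $\bar v$, and hence at all of them.

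Thus $N\models q(\bar a)$ implies $C\vdash q(\bar a)$ by exactness, and $D\vdash q(\bar a)$ by the choice of $C$. ∎

The dichotomy follows.

**Theorem 4.** *Let $\mathcal O$ be an ontology in uGF$^-(2)$ (which includes uGF$(1)$ and uGF$_2^-(2)$), in uGF$^-(1,=)$ or in uGC$_2^-(1,=)$, or a tame $\mathcal{ALCHIF}$ ontology of depth at most two. Consider the following conditions.*

1. *$\mathcal O$ is materializable.*
2. *$\mathcal O$ is materializable for the finite trees over $\mathrm{sig}(\mathcal O)$, including the one-element tree without atoms.*
3. *$\mathcal O$ is unravelling tolerant.*
4. *Every UCQ has a Datalog$^{\neq}$ rewriting, and a Datalog rewriting if $\mathcal O$ uses no equality, counting or functionality.*
5. *Every UCQ can be evaluated with respect to $\mathcal O$ in PTime.*

*Conditions 1 and 2 are equivalent and imply the others. If they fail, then evaluating some rAQ is coNP-hard. Unless PTime = NP, all five conditions are equivalent.*

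*Proof.* The implications 1 ⇒ 2 and 4 ⇒ 5 are immediate.

**2 ⇒ 1 and 4.** Put $\sigma=\mathrm{sig}(\mathcal O)$, so that $\mathcal O$ is convex. Let $q(\bar x)$ be a UCQ over any signature. A *splitting* of a disjunct consists of a set $V\supseteq\bar x$ of its variables and a partition of its atoms into blocks $E_0,\dots,E_m$, such that

- $E_0$ uses only variables from $V$ (and may be empty);
- $E_1,\dots,E_m$ use only symbols from $\sigma$;
- each variable outside $V$ occurs in only one block.

For $j\geq1$, let $p_j(\bar y_j)$ be the CQ with body $E_j$ whose answer variables are its variables from $V$. Let $\Pi$ consist of the programs of Theorem 2 for $\bot$ and all $p_j$, with disjoint auxiliary predicates, together with the rules
$$\mathsf{goal}(\bar x)\leftarrow P_\bot,\qquad\qquad\mathsf{goal}(\bar x)\leftarrow E_0\wedge\bigwedge_{j\geq1}P_{p_j}(\bar y_j),$$
the latter for each of the finitely many splittings. For (L1), delete the inequalities. Every listed ontology without equality, counting and functionality belongs to (L1). By Lemma 5 and Theorem 2, $\Pi$ returns only certain answers.

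Let $D$ be any instance and $D_0$ its $\sigma$-reduct, with the same elements. If $D_0\vdash\bot$, then $D$ is inconsistent and $\Pi$ returns all tuples. Otherwise take $N$ from Theorem 3 for $D_0$. By Lemma 3, there is a forest $F$ over $D_0$ with a cover $F\to N$ that fixes $D_0$. Then $F\cup D$ is a model of $\mathcal O$ and $D$, and it does not depend on $q$.

A match of $q(\bar a)$ in $F\cup D$ defines a splitting. Let $V$ contain the variables mapped into $D$, let $E_0$ contain the atoms mapped to atoms of $D$, and group the other atoms by a tree $F_G$ that contains their image. The image of a block $E_j$ with $j\geq 1$ lies in a finite subtree of $F_G$ that includes the bag $G$. Read this subtree as a tree query with answer variables $G$. It holds in $N$ at $G$, so it is derivable in $D_0$. Since it implies $p_j$, the query $p_j$ is derivable at the image of $\bar y_j$. Hence $\Pi$ returns $\bar a$. Altogether,
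$$\mathcal O,D\models q(\bar a)\ \Rightarrow\ F\cup D\models q(\bar a)\ \Rightarrow\ \Pi\text{ returns }\bar a\ \Rightarrow\ \mathcal O,D\models q(\bar a).$$
So $F\cup D$ is a materialization and $\Pi$ is a rewriting.

**1 ⇒ 3.** Given $D,q,\bar a,\bar u$ as in Definition 4, let $\sigma$ consist of the symbols of $\mathcal O$, $D$ and $q$. By Condition 1, $\mathcal O$ is convex over $\sigma$. If $D\vdash\bot$, then both $D$ and $U_D$ are inconsistent, by Lemma 5. Otherwise both sides of Definition 4 are equivalent to $D\vdash q(\bar a)$: the left side by Theorem 3 and Lemma 5, and the right side by Lemma 6(1).

**Hardness.** The proof of 2 ⇒ 1 used only convexity over $\mathrm{sig}(\mathcal O)$. So if Condition 1 fails, Theorem 1 gives a coNP-hard rAQ $Q$. Conditions 4 and 5 then imply PTime = NP. So does Condition 3. Indeed, by Lemmas 5 and 6(1), it makes $Q(r_0,r)$ certain on $D_\psi$ iff $D_\psi\vdash\bot$ or $D_\psi\vdash Q(r_0,r)$, and Theorem 2 decides this in polynomial time. ∎

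The construction of $F\cup D$ never uses the finiteness of $D$, so Conditions 1 and 2 may also be read with infinite instances. The upper bounds hold for UCQs and the lower bound for an rAQ, so the theorem holds for each of rAQs, CQs and UCQs as the query language.

## 6. Role Inclusions and Functionality

Tameness cannot be dropped. The pattern that it forbids lets a concept of depth one say that an element has a second successor, which no UCQ can see. Hiding colours in this way is the device used in [8, Section 6] for local functionality. The point here is that $\mathcal{ALCHIF}$ can simulate it.

**Theorem 5.** *There is an $\mathcal{ALCHIF}$ ontology of depth two that is materializable, is not unravelling tolerant, and has coNP-hard CQ evaluation.*

*Proof.* For $i=1,2,3$, use the abbreviations
$$V=\exists R_1.A_1\sqcap\exists R_2.A_2\sqcap\exists R_3.A_3,\qquad K_i=V\sqcap\exists R_i.\neg A_i.$$
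Let $\mathcal O$ consist of
$$S_i\sqsubseteq R_i,\qquad\mathsf{func}(S_i),\qquad\mathsf{func}(R_i^-),\qquad A_i\sqsubseteq\exists S_i^-.\top,$$
$$V\sqsubseteq K_1\sqcup K_2\sqcup K_3,\qquad K_i\sqcap\exists E.K_i\sqsubseteq\bot.$$
By the first line, $R_i(a,b)$ and $A_i(b)$ imply $S_i(a,b)$. So in a model, each element has at most one $R_i$-successor in $A_i$.

*Materializability.* Let $D$ have a model $M$. Let $D'\subseteq M$ extend $D$ by all atoms over its elements that hold in every model. Obtain $N$ from $D'$ as follows, with a fresh element $n$ each time.

- If $A_i(b)\in D'$ and $b$ has no $R_i$-predecessor in $D'$, add $S_i(n,b)$ and $R_i(n,b)$.
- If $a$ satisfies $V$ in $D'$, choose an $i$ such that $a$ satisfies $K_i$ in $M$, and add $R_i(a,n)$.

The structure $N$ maps homomorphically into every model, fixing $D$. A fresh element of the first kind goes to an $S_i$-predecessor of $b$, and one of the second kind goes to an $R_i$-successor of $a$ in $D'$. It remains to show that $N\models\mathcal O$.

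The first line of axioms holds by construction, because an $R_i$-predecessor of an $A_i$-element in $D'$ is already an $S_i$-predecessor. The concept $V$ has the same extension in $N$ as in $D'$, so $V\sqsubseteq K_1\sqcup K_2\sqcup K_3$ holds.

Suppose that $a$ satisfies $K_i$ in $N$. Either $i$ was chosen for $a$, or $a$ has two distinct $R_i$-successors in $D'$, at most one of which is in $A_i$ in $M$. In both cases $a$ satisfies $K_i$ in $M$. All $E$-atoms of $N$ belong to $M$, so the last axiom holds in $N$ as well.

*Hardness.* For a graph $G$, let $D_G$ contain $E(v,w)$ for every edge, and $R_i(v,v_i)$ and $A_i(v_i)$ for every vertex $v$ and every $i$, with new elements $v_i$. In a model, the concepts $K_i$ yield a 3-colouring of $G$. Conversely, a 3-colouring $c$ yields a model: add all atoms $S_i(v,v_i)$, and give each $v$ a fresh $R_{c(v)}$-successor. So $D_G$ is consistent iff $G$ is 3-colourable. For a fresh symbol $P$, evaluating $\exists x\,P(x)$ is therefore coNP-hard.

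*Unravelling.* Let $G$ be the complete graph on four vertices. Then $D_G$ is inconsistent. Its unravelling has the form $D_{G'}$ with $G'$ acyclic, and so is consistent. For a fresh binary symbol $P'$, the rAQ $P'(x,y)$ is thus certain at every edge of $D_G$ and at no edge of the unravelling. ∎

This refutes the $\mathcal{ALCHIF}$ clause of [8, Theorem 6] outright, and that of [8, Theorem 7] unless PTime = NP. Case 4 of the proof given there copies only those edges that carry no functional role in either direction. Here the colour sits on an edge whose inverse is functional.

## 7. Conclusion

For the languages of Theorem 4, everything turns on the disjunction property for finite trees. If it fails, one can encode 3-SAT. If it holds, derivations from finite trees determine all certain answers, and Datalog$^{\neq}$ computes them. The bound on depth is needed only in Lemma 8, where it makes every inner formula a Boolean combination of existential ones. We leave open how the complexity of $\mathcal{ALCHIF}$ ontologies of depth two that are not tame should be classified. By Theorem 5, materializability is not the right criterion unless PTime = NP.
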